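\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}

\title{\bfseries The optimal complexity of second-order block methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We determine how many queries are needed to find an $\epsilon$-stationary point of a non-convex function of $n$ variables, with bounded and Lipschitz continuous Hessian, when a query returns the function value, the gradient and one $q\times q$ principal block of the Hessian.
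This is the information used by Cristofari's greedy block cubic Newton method, for which a bound of $\cO(\epsilon^{-2})$ is known.
With $N=n/q$, the dimension-free complexity is $\Theta(\min\{N^{2/3}\epsilon^{-3/2},\epsilon^{-7/4}\})$.
If only one block of variables can be updated per query, it is $\min\{N^{4/3}\epsilon^{-3/2},N\epsilon^{-7/4}\}$ up to a factor $\cO(\log^3(2N))$, and it is attained with a predetermined order of the blocks.
The lower bounds hold for all adaptive randomized methods in sufficiently high dimension.
They follow from a result on random matrices: reading a small constant fraction of a Gaussian matrix, in adaptively chosen blocks, speeds up the computation of Krylov vectors by at most a constant factor.

\section{Introduction}\label{sec:intro}
Newton's method with cubic regularization finds a point with gradient norm at most $\epsilon$ in $\cO(\epsilon^{-3/2})$ iterations~\cite{np}, and this order is optimal~\cite{cdhs}.
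When the whole Hessian is too expensive, one can work with a block of $q$ out of the $n$ variables at a time.

Block versions of the method have been analyzed for all the usual selection rules.
For cyclic selection the known bound is $\cO(\epsilon^{-3})$~\cite{amaral}.
For random selection it contains a term of order $\epsilon^{-2}$ whenever $q<n$~\cite{zhao}.
For greedy selection, Cristofari~\cite{cristofari} proved $\cO(\epsilon^{-3/2})$ for the gradient of the selected block and $\cO(\epsilon^{-2})$ for the full gradient.
For the full gradient, none of these bounds improves on first-order block descent.
This leaves two questions. How much is a block of the Hessian worth? Does the full gradient, which greedy rules pay for, allow a better complexity?

The answers are known when Hessians are available entirely or not at all.
With gradients only, the complexity is of order $\epsilon^{-7/4}$: see~\cite{lilin} for the upper bound, \cite{zhou} for the deterministic lower bound and~\cite{zhang} for the randomized one.
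If a full Hessian is evaluated once every $m$ gradients, as proposed in~\cite{lazy}, the leading term of the upper bound becomes $m^{1/3}\epsilon^{-3/2}$~\cite{adil,chen}, and the corresponding lower bounds are studied in~\cite{wu}.
These lower bounds do not answer the questions above.
Charging a block as a full Hessian loses all dependence on $n/q$, while charging it as $q$ gradients gives nothing in high dimension.

\subsection{Main contributions}
Let $N=n/q$. Let $\Delta$ bound the initial optimality gap, $B$ the norm of the Hessian and $L$ its Lipschitz constant.
We prove the following results for queries that return the function value, the gradient and a $q\times q$ principal block of the Hessian.
\begin{itemize}
\item The optimal dimension-free number of queries is, up to absolute constants,
\begin{equation}\label{Qall}
Q_{\rm all}=\Delta\min\bigl\{N^{2/3}L^{1/2}\epsilon^{-3/2},\;B^{1/2}L^{1/4}\epsilon^{-7/4}\bigr\}.
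\end{equation}
\item For \emph{block methods}, which update one block per query or see only one block of the gradient, it is, up to a factor $\cO(\log^3(2N))$,
\begin{equation}\label{Qblock}
Q_{\rm block}=\Delta\min\bigl\{N^{4/3}L^{1/2}\epsilon^{-3/2},\;NB^{1/2}L^{1/4}\epsilon^{-7/4}\bigr\}.
\end{equation}
\end{itemize}
The precise statements are Theorems~\ref{th:upper} and~\ref{th:lower}, and Table~\ref{tab} compares them with earlier bounds.

\begin{table}[h]
\centering
\caption{Worst-case number of queries to obtain $\norm{\nabla f(x)}\le\epsilon$, with $\Delta,B,L$ fixed.}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Method & Complexity & Reference\\
\hline
cyclic block cubic Newton & $\cO(\epsilon^{-3})$ for fixed $N$ & \cite{amaral}\\
random block cubic Newton & $\cO(\epsilon^{-2})$ for fixed $N$ & \cite{zhao}\\
greedy block cubic Newton & $\cO(N\epsilon^{-2})$ & \cite{cristofari}\\
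best block method & $\widetilde\Theta(\min\{N^{4/3}\epsilon^{-3/2},N\epsilon^{-7/4}\})$ & this paper\\
best method & $\Theta(\min\{N^{2/3}\epsilon^{-3/2},\epsilon^{-7/4}\})$ & this paper\\
\hline
\end{tabular}
\end{table}

Both questions are thus answered.
The second term in each minimum is attained without second derivatives, so Hessian blocks help only at high accuracy. For block methods the threshold is $\epsilon\approx B^2/(LN^{4/3})$, up to logarithms.
Moreover, the lower bound for block methods allows the full gradient at every query, whereas the upper bound uses block derivatives in a predetermined order.
Hence greedy information improves the optimal complexity of block methods by at most a polylogarithmic factor.

The exponents have a simple explanation.
Each decrease of order $\epsilon^{3/2}$ can be made to require the solution of a linear system with condition number $k^2$, that is, about $k$ matrix-vector products.
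Lipschitz continuity allows the matrix to be replaced after $k^2$ such systems.
A method can therefore spend $k^3$ products on each matrix, or read it with $N^2$ queries.
Balancing the two costs gives $k=N^{2/3}$ if a product costs one query, and $k=N^{1/3}$ if it costs $N$ queries.

The upper bounds adapt known methods, and our main contribution is the lower bounds.
The difficulty is to exclude intermediate strategies, such as building a preconditioner from part of the matrix.
Random matrix lower bounds for matrix-vector queries~\cite{ser,bhsw} exploit the rotational invariance of the unexplored part of the matrix, which is lost once entries are read.
We instead bound the speed at which information propagates along a Krylov sequence, in the spirit of Lieb and Robinson~\cite{lr}.

The results have two limitations.
They count queries rather than arithmetic operations, and the optimal method may store an $n\times n$ matrix.
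Also, the lower bounds require $n$ to exceed a threshold that depends on the other parameters and that we do not make explicit.

Section~\ref{sec:prel} fixes the model, and Section~\ref{sec:upper} gives the upper bounds.
Section~\ref{sec:matrix} proves the result on random matrices, from which Section~\ref{sec:lower} derives the lower bounds.
Section~\ref{sec:concl} concludes.

\section{Preliminaries and notations}\label{sec:prel}
We write $\norm{\cdot}$ for the Euclidean and spectral norms.
The space $\Sd$ of symmetric $d\times d$ matrices has the Frobenius norm $\norm{\cdot}_F$, and $\norm{\cdot}_{\HS}$ is the Hilbert--Schmidt norm of a linear map on $\Sd$.
We let $\sym(X)=(X+X^T)/2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\mathcal F_n(\Delta,B,L)$ be the class of twice differentiable functions $f\colon\R^n\to\R$ such that
\[
f(0)-\inf f\le\Delta,\qquad \norm{\nabla^2f(x)}\le B,\qquad \norm{\nabla^2f(x)-\nabla^2f(x')}\le L\norm{x-x'}\quad\forall x,x'.
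\]
A \emph{query} is a pair $(x,I)$, with $I\subseteq\{1,\dots,n\}$ and $\abs I\le q$.
Its answer consists of $f(x)$, $\nabla f(x)$ and the principal submatrix $\nabla^2_If(x)$.
A \emph{method} chooses each query as a measurable function of the previous answers and of a random seed.
It \emph{succeeds} when it queries a point with $\norm{\nabla f(x)}\le\epsilon$.
A \emph{block method} is a method with at least one of the following properties.
\begin{itemize}
\item[(B1)] In every query $(x,I)$, the point $x$ is a linear combination of earlier query points plus a vector supported on $I$.
\item[(B2)] In every answer, only the subvector $\nabla_If(x)$ of the gradient is used.
\end{itemize}
An iteration of the method of~\cite{cristofari} takes two queries satisfying (B1), one for the Hessian block and one for the trial point.
Note that (B1) also allows momentum.

Define
\[
T=\Delta L^{1/2}\epsilon^{-3/2},\qquad \kappa=B/\sqrt{L\epsilon},
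\]
so that $Q_{\rm all}=T\min\{N^{2/3},\sqrt\kappa\}$ and $Q_{\rm block}=NT\min\{N^{1/3},\sqrt\kappa\}$.

\begin{assumption}\label{ass}
For a sufficiently small absolute constant $c_0\in(0,1)$, we have $0<\epsilon\le c_0\min\{B^2/L,\Delta L/B\}$. Equivalently, $c_0^{-1/2}\le\kappa\le c_0T$.
\end{assumption}

We need some standard facts from probability.
If $Z$ is Gaussian with covariance at most $s^2\Id$, the Poincar\'e and concentration inequalities~\cite{blm} state that
\begin{equation}\label{gauss}
\operatorname{Var}\phi(Z)\le s^2\,\E\norm{\nabla\phi(Z)}^2,\qquad
\Pr\bigl(\abs{\phi(Z)-\E\phi(Z)}>\eta\bigr)\le2e^{-\eta^2/(2s^2\operatorname{Lip}(\phi)^2)}.
\end{equation}
A \emph{GOE matrix} is a centered Gaussian $W\in\Sd$ with covariance $\frac2d\Id$, so that its off-diagonal entries have variance $1/d$.
As $d\to\infty$, the norm $\norm W$ tends to $2$ in probability and all its moments stay bounded.
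The spectral distribution of $W$ tends to the semicircle law $\sigma$ on $[-2,2]$, in probability and with all its expected moments~\cite{agz}.

The orthonormal polynomials of $\sigma$ are the monic Chebyshev polynomials $P_\ell$, defined by
\begin{equation}\label{gen}
\sum_{\ell\ge0}z^\ell P_\ell(\lambda)=(1-z\lambda+z^2)^{-1}.
\end{equation}
They satisfy $P_iP_j=P_{\abs{i-j}}+P_{\abs{i-j}+2}+\dots+P_{i+j}$.
Differentiating~\eqref{gen} at a matrix $W$ in a direction $H$ gives
\begin{equation}\label{der}
DP_\ell(W)[H]=\sum_{i+j=\ell-1}P_i(W)\,H\,P_j(W).
\end{equation}

\section{An optimal method}\label{sec:upper}
Algorithm~\ref{alg} combines the online-to-non-convex conversion of~\cite{cmo,jmp} with lazy Hessians~\cite{lazy}.
The resulting trade-off between gradients and Hessians is known~\cite{adil,chen}. We include a short proof for completeness.

\begin{algorithm}[h]
\caption{Extragradient method with lazy Hessians}\label{alg}
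\begin{algorithmic}[1]
\State Given an integer $k\ge1$, set $r=\sqrt{\epsilon/L}/(2k)$, $\delta=k^2\sqrt{L\epsilon}$, $\mathcal B=\{s:\norm s\le r\}$, $x_0=p_0=0$, $H=0$
\For{$i=0,1,\dots$}
\State if $\delta<B$ and $k^3$ divides $i$, set $H=\nabla^2f(x_i)$
\State set $h_i=\nabla f(x_i+p_i/2)$
\State let $s_i$ minimize $h_i^Ts+\frac14(s-p_i)^T(H+\delta\,\Id)(s-p_i)$ over $\mathcal B$
\State set $z_i=x_i+s_i/2$, $g_i=\nabla f(z_i)$ and $x_{i+1}=x_i+s_i$
\State let $p_{i+1}$ be the projection of $p_i-2g_i/\delta$ onto $\mathcal B$
\State if $k$ divides $i+1$, let $\bar z$ be the mean of $z_{i-k+1},\dots,z_i$ and stop if $\norm{\nabla f(\bar z)}\le\epsilon$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
For every $f\in\mathcal F_n(\Delta,B,L)$, Algorithm~\ref{alg} stops within $(6T+1)k$ iterations.
\end{proposition}

\begin{proof}
On $x_i+\mathcal B/2$ we have $\norm{\nabla^2f-H}\le\delta$.
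Indeed, either $H=0$ and $B\le\delta$, or $H$ was computed within distance $k^3r\le\delta/L$.
So, with $\eta=2/\delta$ and $\tilde g_i=h_i+H(s_i-p_i)/2$, we get $\eta\norm{g_i-\tilde g_i}\le\norm{s_i-p_i}$.
For every $u\in\mathcal B$, the optimality conditions of $p_{i+1}$ and $s_i$ give
\[
\eta g_i^T(p_{i+1}-u)\le(p_{i+1}-p_i)^T(u-p_{i+1}),\qquad
\eta\tilde g_i^T(s_i-p_{i+1})\le(s_i-p_i)^T(p_{i+1}-s_i).
\]
Adding these to $\eta(g_i-\tilde g_i)^T(s_i-p_{i+1})\le\frac12\norm{s_i-p_i}^2+\frac12\norm{s_i-p_{i+1}}^2$ yields
\[
\eta g_i^T(s_i-u)\le\tfrac12\norm{p_i-u}^2-\tfrac12\norm{p_{i+1}-u}^2.
\]
Sum over the $k$ iterations preceding a stopping test, let $\bar g$ be the mean of their $g_i$, and choose $u$ to minimize $\bar g^Tu$.
We obtain $\sum_ig_i^Ts_i\le-kr\norm{\bar g}+\delta r^2$.

Taylor expansions at $z_i$ and at $\bar z$ give
\[
f(x_{i+1})-f(x_i)\le g_i^Ts_i+Lr^3/24,\qquad \norm{\bar g-\nabla f(\bar z)}\le L(kr)^2/2=\epsilon/8.
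\]
If the test fails, these $k$ iterations therefore decrease $f$ by at least $kr\epsilon(\frac78-\frac12-\frac1{96})\ge\Delta/(6T)$. This can happen at most $6T$ times.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{ass} hold, let $2\le q\le n$ and let $N=n/q$.
There is a deterministic method that succeeds on all of $\mathcal F_n(\Delta,B,L)$ within $CQ_{\rm all}$ queries.
There is also a deterministic method, satisfying both {\rm(B1)} and {\rm(B2)} and using a predetermined sequence of blocks, that succeeds within $CQ_{\rm block}$ queries.
\end{theorem}

\begin{proof}
Partition the variables into at most $4N$ sets of size at most $q/2$. Querying all unions of two sets gives a full Hessian with $\cO(N^2)$ queries.
A gradient costs $\cO(G)$ queries, where $G=1$ for the first method.
For the second method $G=N$: it moves to the required point one block at a time, and then reads the gradient one block at a time.

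Run Algorithm~\ref{alg} with $k=\lceil\min\{(N^2/G)^{1/3},\sqrt\kappa\}\rceil$.
By Proposition~\ref{prop:alg}, the gradients cost $\cO(GkT)$ queries.
Hessians are computed only if $k^2<\kappa$, in which case $N^2\le Gk^3$ and $k^2\le T$.
There are then $\cO(T/k^2)$ of them, and they also cost $\cO(GkT)$ queries.
\end{proof}

\section{Adaptive exploration of a random matrix}\label{sec:matrix}
Let $W\in\Sd$ be a GOE matrix.
An \emph{exploration} of $W$ is a sequence of rounds, whose number does not depend on $d$.
In each round an observer chooses two sets $I,I'\subseteq\{1,\dots,d\}$ and at most $2d$ linear functionals on $\Sd$.
The choice may depend on earlier observations and on a seed independent of $W$.
The observer then sees the entries of $W$ in $I\times I'$ and the values of the functionals at $W$.
In particular, a product $Wz$ takes one round.

Let $\Gamma$ be the union of the rectangles $I\times I'$ and of their transposes.
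The exploration has \emph{density at most} $\gamma$ if $\abs\Gamma\le\gamma d^2$ always holds.
We fix $\rho=1/100$.
From now on, $o(1)$ refers to $d\to\infty$ with all other parameters fixed, uniformly over the choices of the observer.

After round $s$, the observations amount to $\Pi_sW$, where $\Pi_s$ is an orthogonal projector on $\Sd$ determined before that round.
By induction on $s$, the conditional law of $W$ is that of $\Pi_sW+(\Id-\Pi_s)\tilde W$, where $\tilde W$ is an independent GOE matrix.

It is convenient to disclose the observations gradually.
Realize $W$ as the value at time one of a Brownian motion in $\Sd$.
During the time interval $[s-1,s]$, disclose the image of this Brownian path under $\dot\Pi_u:=\Pi_s-\Pi_{s-1}$.
Let $\E_u$ be the conditional expectation at time $u$, and let $Z_u=\E_uW$.
During each round, $Z_u$ moves as a Brownian motion with covariance $\frac2d\dot\Pi_u$.
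At every time, $W$ is conditionally Gaussian with covariance at most $\frac2d\Id$, and at integer times its conditional law is the one described above.

The next lemma, proved in Appendix~\ref{app}, says that little is known about $P_i(W)$ in a typical direction.

\begin{lemma}\label{lem:trace}
Let $\vartheta_i(u)=\frac1d\norm{\E_uP_i(W)}_F^2$.
If the density is at most $\rho^4$, then for every fixed $i$ we have $\E(\vartheta_i(u)-\rho^{2i})_+^2=o(1)$, uniformly in $u$.
\end{lemma}

\subsection{The effect of one round}
Suppose that, at the end of a given round, the observer receives a vector $a$, uniform on the unit sphere and independent of $W$ and of the past.
At this time and afterwards, let
\[
v_\ell=P_\ell(W)a,\qquad\bar v_\ell(u)=\E_uv_\ell.
\]
Fix any $\bar\ell$. For a family $X=(X_0,\dots,X_{\bar\ell})$ of random vectors, define the norm
\[
[X]=\Bigl(\sum_{\ell=0}^{\bar\ell}4^\ell\,\E\norm{X_\ell}^2\Bigr)^{1/2},\qquad\text{and let}\quad\mu(u)=[\bar v(u)].
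\]
Thus $\mu$ is large when the observer knows something about Krylov vectors of high degree.

\begin{lemma}\label{lem:ito}
Let $\cD_{ij}(u)$ be the linear map $H\mapsto\E_u[P_i(W)Hv_j]$. Then
\begin{equation}\label{ito}
\mathrm d\bar v_\ell(u)=\sum_{i+j=\ell-1}\cD_{ij}(u)\,\mathrm dZ_u .
\end{equation}
If the density is at most $\rho^4$, then, uniformly in $u$,
\begin{equation}\label{hs}
\tfrac1d\,\E\norm{\cD_{ij}(u)}_{\HS}^2\le\rho^{2i}\,\E\norm{\bar v_j(u)}^2+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the beginning of a round.
Then $\bar v_\ell(u)$ is the value at $Z_u$ of the polynomial $W\mapsto P_\ell(W)a$ convolved with a Gaussian law that depends only on $u$.
Since $\bar v_\ell$ is a martingale, It\^o's formula and~\eqref{der} give~\eqref{ito}.

Let $W'$ be a conditionally independent copy of $W$ at time $u$, and let $v_j'=P_j(W')a$.
Extending $\cD_{ij}$ to all $d\times d$ matrices can only increase its norm, so
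\[
\tfrac1d\norm{\cD_{ij}(u)}_{\HS}^2\le\E_u\bigl[\psi\cdot v_j^Tv_j'\bigr],\qquad\text{where }\psi=\tfrac1d\tr\bigl(P_i(W)P_i(W')\bigr).
\]
We have $\E_u\psi=\vartheta_i(u)$ and $\E_u[v_j^Tv_j']=\norm{\bar v_j(u)}^2$.
The gradient of $\psi$ is bounded by a polynomial in $\norm W$ and $\norm{W'}$, so~\eqref{gauss} gives $\E(\psi-\vartheta_i(u))^2=o(1)$.
All moments of $\norm{v_j}$ are bounded. Hence~\eqref{hs} follows from Lemma~\ref{lem:trace} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{prop:round}
If the density is at most $\rho^4$, then $\mu(s+1)\le2^7\mu(s)+o(1)$.
\end{proposition}

\begin{proof}
Let $\nu_\ell(u)=2^\ell(\E\norm{\bar v_\ell(u)}^2)^{1/2}$.
By Lemma~\ref{lem:ito}, It\^o's isometry and Minkowski's inequality,
\[
\frac{\mathrm d}{\mathrm du}\nu_\ell^2\le8\Bigl(\sum_{i+j=\ell-1}(2\rho)^i\nu_j\Bigr)^2+o(1).
\]
Summing over $\ell$ and using Young's convolution inequality, we get
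\[
(\mu^2)'\le8(1-2\rho)^{-2}\mu^2+o(1)\le9\mu^2+o(1).
\]
Gr\"onwall's lemma and $e^{9/2}<2^7$ conclude the proof.
\end{proof}

\subsection{The effect of many local rounds}
A query of a block method involves few rows of $W$. We show that many such queries together are worth no more than one round.

Let $c_1$ be a sufficiently small absolute constant, let $m\ge1$ and let $\delta=c_1/\log^3(2m)$.
A \emph{batch} consists of $m$ consecutive rounds of the following kind.
Before each round the observer selects at most $\delta d/m$ rows of $W$, and all observations of that round, except for one linear functional, are functions of these rows.

\begin{proposition}\label{prop:batch}
If the density is at most $\rho^4/2$ and rounds $s+1,\dots,s+m$ form a batch, then $\mu(s+m)\le8\mu(s)+o(1)$.
\end{proposition}

\begin{proof}
Shift time so that $s=0$, and discard all rounds after the batch.
In each round of the batch, let the observer see the selected rows entirely.
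By Jensen's inequality this can only increase $\mu(m)$, and the density remains at most $\rho^4/2+2\delta\le\rho^4$.
Let $S$ be the set of all selected rows, so that $\abs S\le\delta d$.

\emph{Step 1: decomposition.}
Using~\eqref{ito}, write
\[
\bar v_\ell(m)=\bar v_\ell(0)+X_\ell+Y_\ell,\qquad Y_\ell=\int_0^m\mathrm dZ_u\,\bar v_{\ell-1}(u),
\]
where $Y_\ell$ is the term with $i=0$, $X_\ell$ collects the terms with $i\ge1$, and $X_0=Y_0=0$.
The projector $\dot\Pi_u$ is known at time $u$, and the projectors of different rounds are orthogonal.
So, for any martingale $\cD(u)$ of linear maps, It\^o's isometry and Jensen's inequality give
\begin{equation}\label{static}
\E\norm[\Big]{\int_0^m\cD(u)\,\mathrm dZ_u}^2\le\frac2d\,\E\int_0^m\norm{\cD(m)\dot\Pi_u}_{\HS}^2\,\mathrm du=\frac2d\,\E\norm{\cD(m)(\Pi_m-\Pi_0)}_{\HS}^2 .
\end{equation}
Together with~\eqref{hs} and Young's inequality, this yields
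\begin{equation}\label{X}
[X]\le2\sqrt2\,\frac{2\rho}{1-2\rho}\,\mu(m)+o(1)\le0.06\,\mu(m)+o(1).
\end{equation}

For a set $S'$ of at most $\delta d$ rows, consider the span of the range of $\Pi_0$ and of the symmetric matrices supported on the rows and columns in $S'$.
Let $H_1,H_2,\dots$ be an orthonormal basis of the orthogonal complement of the range of $\Pi_0$ in this span, and put $\Sigma_{S'}=\frac2d\sum_\alpha H_\alpha^2$.
Each matrix $\Sigma_{S'}$ is known at time $0$, and
\[
0\preceq\Sigma_{S'}\preceq\E W^2\preceq2\,\Id,\qquad\tr\Sigma_{S'}\le2\delta d.
\]
The $m$ exceptional functionals add at most $m$ elements to the basis associated with $S$.
Hence~\eqref{static} gives $\E\norm{Y_\ell}^2\le\E\norm{\Sigma_S^{1/2}\bar v_{\ell-1}(m)}^2+o(1)$, and therefore
\begin{equation}\label{Y}
[Y]\le2[\Sigma_S^{1/2}\bar v(m)]+o(1)\le3\mu(0)+3[X]+2[\Sigma_S^{1/2}Y]+o(1).
\end{equation}
It remains to show that the last norm is small, although $S$ is chosen adaptively.

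\emph{Step 2: quadratic variation.}
Fix $\ell\ge1$ and write $\bar v=\bar v_{\ell-1}$.
For $g\in\R^d$, the quadratic variation of $g^TY_\ell$ is
\[
\frac2d\int_0^m\norm{\dot\Pi_u\sym(g\bar v(u)^T)}_F^2\,\mathrm du.
\]
We use the dyadic decomposition of Rademacher and Menshov.
Each $\bar v(u)$ is a sum of at most $\Lambda=\log_2m+3$ terms.
These are $\bar v(0)$, the difference $\bar v(u)-\bar v(\lfloor u\rfloor)$, and increments $\bar v(Q)$ over dyadic intervals $Q\subseteq[0,m]$ of distinct integer lengths.
For any fixed $H\in\Sd$ we have $\int_0^m\norm{\dot\Pi_uH}_F^2\,\mathrm du\le\norm H_F^2$.
Thus, for all $g$, the quadratic variation is at most $V\norm g^2/d$, where
\[
V=2\Lambda\Bigl(\norm{\bar v(0)}^2+\sum_Q\norm{\bar v(Q)}^2+\int_0^m\norm{\bar v(u)-\bar v(\lfloor u\rfloor)}^2\,\mathrm du\Bigr)
\]
and the sum runs over all such dyadic intervals.
By orthogonality of martingale increments, $\E V\le2\Lambda^2\,\E\norm{\bar v(m)}^2$.

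\emph{Step 3: a union bound.}
For each $\beta>0$, the exponential supermartingale gives
\[
\E_0\bigl[e^{g^TY_\ell}\mathbf 1_{V\le\beta}\bigr]\le e^{\beta\norm g^2/(2d)}.
\]
Integrating over a centered Gaussian $g$ with covariance $\frac d{4\beta}\Sigma_{S'}$, we obtain
\[
\E_0\Bigl[\exp\Bigl(\frac d{8\beta}Y_\ell^T\Sigma_{S'}Y_\ell\Bigr)\mathbf 1_{V\le\beta}\Bigr]\le\det(\Id-\Sigma_{S'}/4)^{-1/2}\le e^{\delta d/2}.
\]
There are at most $e^{\delta'd}$ sets $S'$, where $\delta'=\delta\log(e/\delta)$.
So the probability that $V\le\beta$ and $Y_\ell^T\Sigma_SY_\ell>24\delta'\beta$ is at most $e^{-\delta'd}$.
Applying this to all powers of two $\beta\in[1/d,d]$ shows that $Y_\ell^T\Sigma_SY_\ell\le48\delta'(V+1/d)$ with probability $1-o(1)$.

The total quadratic variation of $Y_\ell$ is at most $2\int_0^m\norm{\bar v(u)}^2\mathrm du$. So $\E\norm{Y_\ell}^4$ is bounded, by the Burkholder--Davis--Gundy inequality. It follows that
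\[
\E\norm{\Sigma_S^{1/2}Y_\ell}^2\le96\,\delta'\Lambda^2\,\E\norm{\bar v_{\ell-1}(m)}^2+o(1).
\]
Since $\delta'\le C\delta^{2/3}$, we have $\delta'\Lambda^2\le Cc_1^{2/3}$.
For small $c_1$ this gives $[\Sigma_S^{1/2}Y]\le0.1\,\mu(m)+o(1)$.
With~\eqref{X} and~\eqref{Y}, we conclude that $\mu(m)\le4\mu(0)+0.44\,\mu(m)+o(1)$.
\end{proof}

\begin{theorem}\label{th:cone}
Consider an exploration of density at most $\rho^4/2$.
Suppose that, after receiving $a$, the observer performs $r$ steps, each being a round or a batch.
Let $z_1,\dots,z_b$ be vectors of norm at most one that the observer can compute by then, with $b$ independent of $d$.
Then, for every fixed $\ell$,
\[
\Bigl(\E\max_{i\le b}\bigl(z_i^TP_\ell(W)a\bigr)^2\Bigr)^{1/2}\le2^{7r+1-\ell}+o(1).
\]
\end{theorem}

\begin{proof}
Take $\bar\ell=\ell$. When $a$ is received, $\E\norm{\bar v_j}^2=\E\vartheta_j\le\rho^{2j}+o(1)$ for all $j\le\ell$, so $\mu\le2+o(1)$.
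By Propositions~\ref{prop:round} and~\ref{prop:batch}, at the final time $u$ we have $\mu(u)\le2^{7r+1}+o(1)$.
Hence $(\E\norm{\bar v_\ell(u)}^2)^{1/2}\le2^{7r+1-\ell}+o(1)$.
Finally, \eqref{gauss}, applied conditionally at time $u$, gives $\E(z_i^T(v_\ell-\bar v_\ell(u)))^2=o(1)$ for each $i$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}
We now build the hard function.
The use of flat gates and hidden random directions follows~\cite{cdhs}.
The idea of delaying each gate by a long quadratic chain also underlies the first-order bounds of~\cite{zhou,zhang}.
Here the chains are Krylov sequences of a dense random matrix, which is replaced before it can be read.

\subsection{The hard function}
Fix integers $k\ge k_0$, $M\ge1$ and $0\le J\le R:=k^2$, where $k_0$ is a sufficiently large absolute constant.
Split the variables as $(x,y)\in\R^d\times\R^{n-d}$, with $d=\lfloor n/2\rfloor$.

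The function has \emph{phases} $p=0,\dots,M-1$, each with \emph{stages} $j=1,\dots,J$.
Draw independently GOE matrices $W_p\in\Sd$, uniform unit vectors $a_{p,j}\in\R^d$, and a uniform orthonormal family $\xi_1,\dots,\xi_M\in\R^{n-d}$. Set
\[
b_{p,j}=\frac1{\sqrt k}\sum_{\ell=0}^{k-1}P_\ell(W_p)a_{p,j},\qquad
w_{p,j}=\frac1{\sqrt k}\sum_{\ell=15k}^{16k-1}P_\ell(W_p)a_{p,j},\qquad
A_p=R(\zeta\,\Id-W_p),
\]
where $\zeta=2\cosh(1/k)$.
Let $V_p$ be the matrix with columns $b_{p,j},w_{p,j}$, $j=1,\dots,J$.
Let $g_0=e^{-32}/4$ and $\tau=g_0/100$.

\begin{lemma}\label{lem:good}
With probability $1-o(1)$, the following hold for all $p$.
\begin{itemize}
\item[\rm(i)] $\norm{W_p}\le2+1/(2R)$ and $\norm{V_p}\le2$. In particular, $R(\zeta-\norm{W_p})\ge1/2$ and $\norm{A_p^{-1}}\le2$.
\item[\rm(ii)] If $v,v'$ are columns of $V_p$, then $v^TA_p^{-1}v'\in[g_0,8]$ if they belong to the same stage, and $\abs{v^TA_p^{-1}v'}\le k^{-3}$ otherwise.
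\end{itemize}
\end{lemma}

\begin{proof}
If $\varphi$ is continuous near $[-2,2]$, then $a_{p,j}^T\varphi(W_p)a_{p,j'}$ tends in probability to $\int\varphi\,\mathrm d\sigma$ for $j=j'$, and to $0$ otherwise.
Hence $V_p^TV_p\to\Id$. With $\norm{W_p}\to2$ and $R(\zeta-2)\ge1$, this proves everything except the lower bound in (ii).

By~\eqref{gen}, $(\zeta-\lambda)^{-1}=\sum_\ell e^{-(\ell+1)/k}P_\ell(\lambda)$ on $[-2,2]$.
So, for $i,i'<16k$, the product formula for $P_iP_{i'}$ gives
\[
\int\frac{P_i(\lambda)P_{i'}(\lambda)}{\zeta-\lambda}\,\mathrm d\sigma(\lambda)\ge e^{-32}(\min\{i,i'\}+1).
\]
For columns of the same stage, the limit of $v^TA_p^{-1}v'$ is therefore at least $e^{-32}k^{-3}\sum_{i,i'=1}^k\min\{i,i'\}\ge e^{-32}/3$.
\end{proof}

Fix three $C^\infty$ functions of one variable:
\begin{itemize}
\item $\Psi$ is non-decreasing, equals $0$ on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$;
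\item $\Phi$ is non-decreasing with values in $[0,4]$, and $\Phi'$ equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$;
\item $\omega$ is non-increasing, equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$, and $\abs{s\omega'(s)}\le1$. This is possible because $\log4>1$.
\end{itemize}
Define $h$ by $h(0)=0$ and $h'(s)=\Psi(\abs s)(1-\Psi(s-R))$.
Then $h$ is non-decreasing, $h\le R+1$, $h=0$ on $[-1/2,1/2]$, and $h'=1$ on $(-\infty,-1]\cup[1,R]$.

For $t\in\R^M$, let
\[
r_p(t)=\sum_{i=1}^M\bigl(\Psi(t_i/R)-\mathbf 1_{i\le p}\bigr)^2,\qquad\chi_p=1-\Psi(5r_p),\qquad\tilde\chi_p=1-\Psi(20r_p).
\]
Both $\chi_p$ and $\tilde\chi_p$ are supported in the set $\{r_p\le1/5\}$, and these sets are disjoint for different $p$.
Moreover, $\tilde\chi_p=0$ wherever $\nabla\chi_p\ne0$.
Put $\Psi_{p,0}=1$ and $\Psi_{p,j}(x)=\Psi(w_{p,j}^Tx/\tau)$ for $j\ge1$. Define
\begin{align*}
G_p(x,t)&=\sum_{j=1}^J\Psi_{p,j-1}(x)\,\Phi(b_{p,j}^Tx)+\Psi_{p,J}(x)\,\Phi(t_{p+1}),\\
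F(x,t)&=\omega\Bigl(\frac{\norm x}R\Bigr)\sum_{p=0}^{M-1}\Bigl(\frac R2\chi_p(t)\,x^TW_px+\tilde\chi_p(t)\,G_p(x,t)\Bigr)+K\sum_{i=1}^Mh(t_i)+\sum_{i=1}^{M-1}\Psi(t_{i+1})\Phi(t_i),
\end{align*}
and finally, with $t_i=\xi_i^Ty$,
\begin{equation}\label{hard}
f(x,y)=\frac{R\zeta}2\norm x^2+\frac{\norm y^2}{4R}-\omega\Bigl(\frac{\norm y}{R'}\Bigr)F(x,t).
\end{equation}
Here $K$ is an absolute constant, chosen in the proof of Proposition~\ref{prop:grad}. The radius $R'$ is sufficiently large in terms of $k$ and $M$ only.

In phase $p$, the quadratic part of $f$ in $x$ is $\frac12x^TA_px$.
Stage $j$ applies a force along $b_{p,j}$.
The solution of the resulting linear system has a positive component along $w_{p,j}$, which opens the next stage.
The last stage pushes $t_{p+1}$, which then slides over a distance $R$ while $W_p$ is replaced by $W_{p+1}$.

\begin{proposition}\label{prop:smooth}
On the event of Lemma~\ref{lem:good}, $f\in\mathcal F_n(C_0MR,\,C_0R,\,C_0)$ for an absolute constant $C_0$. Moreover, $\norm{\nabla f}>1$ whenever $\norm y\ge R'$.
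\end{proposition}

\begin{proof}
Let $0\le l\le3$. Derivatives are measured in the operator norm.
The map $t\mapsto(\Psi(t_i/R))_i$ acts coordinatewise, so for $l\ge1$ its $l$th derivative is $\cO(R^{-l})$, independently of $M$.
Hence the $l$th derivatives of $\chi_p$ and $\tilde\chi_p$ are $\cO(R^{-l})$, and the same holds for $\omega(\norm x/R)$.

For $\norm x\le4R$, the $l$th derivative of $Rx^TW_px$ is $\cO(R^{3-l})$.
As a function of $(V_p^Tx,t_{p+1})$, $G_p$ is a sum of $J+1$ terms that depend on disjoint variables and are bounded together with their derivatives.
So $G_p=\cO(R)$ and $\nabla G_p=\cO(\sqrt R)$, and the second and third derivatives of $G_p$ are $\cO(1)$.
Near any point, at most one $p$ contributes to $F$.
In the last two sums of $F$, each variable occurs in at most three terms.
By the Leibniz rule, $\nabla^2F=\cO(R)$ and $\nabla^3F=\cO(1)$.

There is also $\Lambda=\Lambda(k,M)$ such that $\norm{\nabla F},\norm{\nabla^2F}\le\Lambda$ and $\abs F\le\Lambda(1+\norm y)$.
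For $R'\ge1$, differentiating the outer cutoff thus adds $\cO(\Lambda/R')$ to the second and third derivatives.
For $\norm y\ge R'$ we have $\norm{\nabla_yf}\ge R'/(2R)-6\Lambda$.
The claims on derivatives follow for large $R'$.

Finally, $f(0)\le0$. By Lemma~\ref{lem:good}(i), the term $\frac{R\zeta}2\norm x^2$ dominates the term containing $W_p$.
Hence $f\ge-4(J+1)-KM(R+1)-4M$.
\end{proof}

\begin{proposition}\label{prop:grad}
On the event of Lemma~\ref{lem:good}, $\norm{\nabla f(x,y)}\le\tau$ implies $\norm y<R'$ and $t_M>R$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:smooth}, $\norm y<R'$, so the outer cutoff equals one near $(x,y)$.
Let $p$ be the index with $r_p(t)\le1/5$. If there is none, the terms containing $p$ in Steps 1 and 2 are absent.

\emph{Step 1: $x$ is small.}
With $s=\norm x/R$, we have
\[
x^T\nabla_x\bigl(\tfrac R2\omega(s)\,x^TW_px\bigr)=R\bigl(\omega(s)+\tfrac12s\omega'(s)\bigr)x^TW_px,\qquad\abs{\omega(s)+\tfrac12s\omega'(s)}\le1.
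\]
Therefore $\tau\norm x\ge x^T\nabla_xf\ge\frac12\norm x^2-C\tilde\chi_p\sqrt R\,\norm x$, which gives
\begin{equation}\label{xsmall}
\norm x\le2\tau+C\tilde\chi_p(t)\sqrt R .
\end{equation}
For $k\ge k_0$ this is less than $R$, so the inner cutoff also equals one near $x$.

\emph{Step 2: the position of $t$.}
For each $i$ we have $\partial_{t_i}F=t_i/(2R)-\xi_i^T\nabla_yf$, and so
\begin{equation}\label{force}
\partial_{t_i}F\le1/2+\tau<1\qquad\text{whenever }t_i\le R.
\end{equation}
All terms of $\partial_{t_i}F$ are non-negative, except possibly $\frac R2(\partial_i\chi_p)\,x^TW_px$ and $(\partial_i\tilde\chi_p)\,G_p$.
The first vanishes unless $\tilde\chi_p=0$, and in that case it is $\cO(1)$ by~\eqref{xsmall}.
The second is $\cO(R^{-1})\cdot\cO(R)$.
Neither bound depends on $K$, and we choose $K$ to exceed their sum by one.

Then~\eqref{force} excludes $t_i\in(-\infty,-1]\cup[1,R]$.
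So each $t_i$ satisfies $\abs{t_i}<1$ or $t_i>R$, and the two exceptional terms vanish.
If $\abs{t_i}<1$ and $t_{i+1}>R$, then $\partial_{t_i}F\ge\Psi(t_{i+1})\Phi'(t_i)=1$, against~\eqref{force}.
Hence there is $p\in\{0,\dots,M\}$ such that $t_i>R$ exactly for $i\le p$.

\emph{Step 3: no phase is unfinished.}
Suppose that $p<M$. Then $\chi_p=\tilde\chi_p=1$. Dropping the index $p$, we have
\[
x=A^{-1}\Bigl(\nabla_xf+\sum_{j=1}^J(\alpha_jb_j+\beta_jw_j)\Bigr),\qquad\alpha_j=\Psi_{j-1}(x)\,\Phi'(b_j^Tx),\qquad0\le\alpha_j,\beta_j\le C.
\]
Assume that $w_j^Tx<\tau$ for some $j$, and take the first such $j$, so that $\Psi_{j-1}(x)=1$.
By Lemma~\ref{lem:good}, the gradient contributes at most $4\tau$ in absolute value to each of $w_j^Tx$ and $b_j^Tx$.
The other stages contribute at most $2JCk^{-3}\le\tau$.
Thus $\tau>g_0(\alpha_j+\beta_j)-5\tau$, that is, $\alpha_j+\beta_j<0.06$.
It follows that $\abs{b_j^Tx}\le8\cdot0.06+5\tau<1$, and so $\alpha_j=1$, a contradiction.

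Therefore $\Psi_J(x)=1$. But then $\partial_{t_{p+1}}F\ge\Phi'(t_{p+1})=1$, against~\eqref{force}. We conclude that $p=M$.
\end{proof}

\subsection{Worst-case query complexity}
Let $N\ge1$ and $q\le n/N$, so that $q\le3d/N$. Set
\begin{equation}\label{m}
m=1\ \text{ for general methods},\qquad m=\max\Bigl\{1,\Bigl\lfloor\frac{c_1N}{3\log^3(2N)}\Bigr\rfloor\Bigr\}\ \text{ for block methods}.
\end{equation}
Then $m\le N$. If $m>1$, we also have $q\le c_1d/(m\log^3(2m))$, as required in a batch.

\begin{proposition}\label{prop:queries}
Assume that $Jkm\le\rho^4N^2/18$, and run a method on the random function~\eqref{hard}.
With probability at least $4/5-o(1)$, each of its first $\lceil M/2\rceil(Jkm+1)$ queries satisfies $\norm y>4R'$ or $\abs{t_M}<1/2$.
\end{proposition}

\begin{proof}
Let $f_p$ be obtained from $f$ by replacing $t_{p+1},\dots,t_M$ with zero everywhere, except in the factor $\Phi(t_{p+1})$ of $G_p$.
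The later phases then vanish identically, so $f_p$ depends only on the data of phases $0,\dots,p$ and on $\xi_1,\dots,\xi_{p+1}$.
For $1\le j\le J$, let $f_{p,j}$ be obtained from $f_p$ by keeping only the first $j$ terms of $G_p$.
It does not depend on $\xi_{p+1}$, nor on $a_{p,i}$ with $i>j$.

\emph{Step 1: a simulated run.}
We run the method through the phases $p=0,\dots,M-1$ in turn.
Phase $p$ is scheduled to have $J$ stages of $km$ queries each, followed by one more query.
A query in stage $j$ is a \emph{hit} if
\[
\norm x\le4R\qquad\text{and}\qquad w_{p,i}^Tx\ge\tau/2\ \text{ for some }i\ge j.
\]
A hit ends the phase early.
The last query of the phase, whether it is a hit or the scheduled one, is answered using $f_p$.
Every other query of stage $j$ is answered using $f_{p,j}$, which coincides with $f_p$ near that query.

Given $\xi_1,\dots,\xi_p$, the queries of phase $p$ are independent of $\xi_{p+1},\dots,\xi_M$.
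Their number and the radius $R'$ are bounded independently of $n$.
So, with probability $1-o(1)$, every query of every phase $p$ satisfies $\norm y>4R'$ or $\max_{i>p}\abs{t_i}<1/2$.
Near such a query, $f_p=f$.
By induction on the queries, the simulated run then coincides with the true one, and all its queries have the required property.

\emph{Step 2: a phase is an exploration.}
Fix $p$ and consider the run in which hits in phase $p$ are ignored, so that stage $j$ is always answered using $f_{p,j}$.
It agrees with the simulated run up to the first hit.
Fix a stage $j$. We reproduce this run, up to the end of stage $j$, by an exploration of $W_p$.
The seed contains the seed of the method, the data of the earlier phases, all the $\xi_i$, and $a_{p,1},\dots,a_{p,j-1}$. It is independent of $W_p$.

At the start of each stage $i$, the observer computes $b_{p,i}$ with $k$ matrix-vector products.
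At the end of each stage $i<j$, the observer computes $w_{p,i}$ with $16k$ products.
The vector $a_{p,j}$ is received at the start of stage $j$.
To answer a query, it is then enough to know
\[
(W_p)_{I\times I},\qquad W_px,\qquad x^TW_px,
\]
where $I$ now denotes the part of the block among the $x$ variables. This takes one round.
The density is at most $9Jkm/N^2\le\rho^4/2$.

If $m>1$, then $m$ consecutive queries of a stage form a batch.
Under (B2), only the components of $W_px$ in $I$ are needed, and $x^TW_px$ is the exceptional functional.
Under (B1), the observer begins the phase by multiplying $W_p$ by the $x$ parts of all earlier query points.
Each new product $W_px$ then requires only a product with a vector supported on $I$.
In all cases the number of rounds is bounded independently of $d$, and we make it fixed by adding empty rounds.

\emph{Step 3: hits are unlikely.}
Stage $j$ is completed within $2k$ steps after $a_{p,j}$ is received.
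Apply Theorem~\ref{th:cone} to the vectors $z=x/(4R)$, where $x$ ranges over the queries of the stage and $z$ is set to zero if $\norm x>4R$. We get
\[
\Bigl(\E\max_z(w_{p,j}^Tz)^2\Bigr)^{1/2}\le\sum_{\ell=15k}^{16k-1}2^{14k+1-\ell}+o(1)\le2^{2-k}+o(1).
\]
For $i>j$, the vector $a_{p,i}$ is independent of $W_p$ and of these queries, so $\E(w_{p,i}^Tz)^2=o(1)$.
By Markov's inequality and a union bound over $j$, phase $p$ ends early with probability at most
\[
J(8R/\tau)^2\,4^{2-k}+o(1)\le1/10+o(1),
\]
since $k\ge k_0$.
By Markov's inequality again, more than half of the phases end early with probability at most $1/5+o(1)$.
Each of the other phases has $Jkm+1$ queries.
\end{proof}

\begin{theorem}\label{th:lower}
Let $N\ge1$ and let Assumption~\ref{ass} hold.
There is $n_0=n_0(N,T,\kappa)$ such that the following hold for all $n\ge n_0$ and $q\le n/N$.
\begin{itemize}
\item[\rm(i)] For every randomized method there is $f\in\mathcal F_n(\Delta,B,L)$ on which, with probability at least $2/3$, it does not succeed within $cQ_{\rm all}$ queries.
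\item[\rm(ii)] For every randomized block method, the same holds with $cQ_{\rm block}/\log^3(2N)$ queries.
\end{itemize}
Here $Q_{\rm all}$ and $Q_{\rm block}$ are defined in~\eqref{Qall} and~\eqref{Qblock}.
\end{theorem}

\begin{proof}
Let $m$ be as in~\eqref{m}. For a small absolute constant $c_2$, put
\[
k^*=\bigl\lfloor c_2\min\{(N^2/m)^{1/3},\sqrt\kappa\}\bigr\rfloor .
\]
If $k^*\ge k_0$, take $k=k^*$ and $J=k^2$. Otherwise take $k=k_0$ and $J=0$.
In both cases $Jkm\le\rho^4N^2/18$.
Let $M=\lfloor c_2T/k^2\rfloor$.
If $c_0$ is small enough, Assumption~\ref{ass} gives $k_0\le k\le c_2\sqrt\kappa$ and $M\ge1$.

Let $\beta=\sqrt{C_0\epsilon/(\tau L)}$ and rescale~\eqref{hard} as $\hat f(z)=(\beta\epsilon/\tau)f(z/\beta)$. This does not affect (B1) or (B2).
On the event of Lemma~\ref{lem:good}, Proposition~\ref{prop:smooth} shows that $\nabla^2\hat f$ is $L$-Lipschitz and that, for small $c_2$,
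\[
\norm{\nabla^2\hat f}\le Ck^2\sqrt{L\epsilon}\le B,\qquad\hat f(0)-\inf\hat f\le CMk^2\Delta/T\le\Delta .
\]
Moreover, $\norm{\nabla\hat f(z)}\le\epsilon$ if and only if $\norm{\nabla f(z/\beta)}\le\tau$.

Condition on the event of Lemma~\ref{lem:good}.
By Propositions~\ref{prop:grad} and~\ref{prop:queries}, the method does not succeed within $M(Jkm+1)/2$ queries, with probability at least $4/5-o(1)$.
The term $o(1)$ is uniform over methods.
For large $n$, there is therefore a fixed $\hat f\in\mathcal F_n(\Delta,B,L)$ for which this probability is at least $2/3$.

If $k^*\ge k_0$, then
\[
M(Jkm+1)/2\ge cTkm\ge cT\min\{(Nm)^{2/3},\,m\sqrt\kappa\}.
\]
Taking $m=1$ gives (i), and $m\ge cN/\log^3(2N)$ gives (ii).
If $k^*<k_0$, then $N\le N^2/m$ is bounded by an absolute constant.
Both $Q_{\rm all}$ and $Q_{\rm block}$ are then $\cO(T)$, and the claims follow from $M\ge cT$.
\end{proof}

\section{Conclusions}\label{sec:concl}
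We have determined the dimension-free complexity of finding stationary points with Hessian blocks.
The exponent $3/2$ of cubic Newton can be recovered for the full gradient.
The price is a factor $(n/q)^{2/3}$ in general and, up to logarithms, a factor $(n/q)^{4/3}$ for block methods.
No selection rule, randomization or use of memory can lower these factors.
When the resulting bounds exceed the first-order ones, Hessian blocks give no worst-case gain beyond the same logarithms.

Several questions remain.
One is whether the factor $\log^3(2N)$ can be removed.
Another is the smallest dimension in which the lower bounds hold.
Some restriction is necessary, since gradients alone achieve a leading term of $n^{1/3}\epsilon^{-3/2}$ up to logarithms~\cite{adil}, which is smaller than $(n/q)^{2/3}\epsilon^{-3/2}$ when $q\ll\sqrt n$.
Finally, our proof does not cover restrictions of the Hessian to arbitrary adaptively chosen subspaces.

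\appendix
\section{Polynomials of a partially observed matrix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
By Jensen's inequality, it suffices to consider the final time $s$.
Let $\Pi=\Pi_s$, let $\tilde W$ be an independent GOE matrix, and put $W'=\Pi W+(\Id-\Pi)\tilde W$.
Given the observations, $W$ and $W'$ are independent and have the same law. Hence
\[
\vartheta_i(s)=\E_s\psi(W,W'),\qquad\text{where }\psi(X,X')=\tfrac1d\tr\bigl(P_i(X)P_i(X')\bigr).
\]
All moments of $\psi(W,W')$ are bounded, so it is enough to prove that $(\psi(W,W')-\rho^{2i})_+\to0$ in probability.

Call a \emph{pattern} any union $\Gamma$ of $s$ rectangles and their transposes with $\abs\Gamma\le\rho^4d^2$.
We identify $\Gamma$ with its $0$--$1$ matrix.
Let $\Pi_\Gamma$ set the entries outside $\Gamma$ to zero, and put $W_\Gamma=\Pi_\Gamma W+(\Id-\Pi_\Gamma)\tilde W$.

\emph{Step 1: a fixed pattern.}
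We use the classical relation between Chebyshev polynomials and paths (see, e.g.,~\cite{sodin}).
Let $Q_i(W)_{\alpha\beta}$ be the sum of $W_{\alpha_0\alpha_1}\cdots W_{\alpha_{i-1}\alpha_i}$ over all paths with distinct vertices from $\alpha_0=\alpha$ to $\alpha_i=\beta$.
The monomial of such a path is orthogonal in $L^2$ to that of any other walk from $\alpha$ to $\beta$ of length at most $i$, because that walk misses an edge of the path.
Since $P_i$ is monic,
\[
\tfrac1d\E\norm{P_i(W)-Q_i(W)}_F^2=\tfrac1d\E\norm{P_i(W)}_F^2-\frac{(d-1)\cdots(d-i)}{d^i}=o(1).
\]
For fixed $\Gamma$, the matrix $W_\Gamma$ is also GOE.
Its entries coincide with those of $W$ on $\Gamma$ and are independent of $W$ elsewhere.
Only paths inside $\Gamma$ therefore contribute to $\E\tr(Q_i(W)Q_i(W_\Gamma))$. Uniformly in $\Gamma$, we get
\[
\E\psi(W,W_\Gamma)\le d^{-i-1}\mathbf 1^T\Gamma^i\mathbf 1+o(1)\le(\norm\Gamma_F/d)^i+o(1)\le\rho^{2i}+o(1).
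\]

\emph{Step 2: all patterns at once.}
Setting a rectangle of entries to zero at most doubles the spectral norm.
So $\norm{W_\Gamma}\le(1+4^s)(\norm W+\norm{\tilde W})$ for every pattern.
On the convex set $\mathcal K=\{\norm W,\norm{\tilde W}\le3\}$, the functions
\[
\psi(W,W_\Gamma)\qquad\text{and}\qquad\tfrac1d\norm{\Pi_\Gamma W}_F^2
\]
of $(W,\tilde W)$ are therefore Lipschitz in the Frobenius norm, with constant $\Lambda/\sqrt d$ for some $\Lambda=\Lambda(i,s)$.
Compose them with the projection onto $\mathcal K$.
Since $\mathcal K$ has probability $1-o(1)$, this changes their means by $o(1)$, uniformly in $\Gamma$.

By~\eqref{gauss}, each composed function deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2d^2/(4\Lambda^2)}$.
There are at most $4^{sd}$ patterns, so a union bound covers all of them.
In particular, for the random pattern $\Gamma$ of the exploration,
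\begin{equation}\label{unif}
\bigl(\psi(W,W_\Gamma)-\rho^{2i}\bigr)_+\to0,\qquad\tfrac1d\norm{\Pi_\Gamma W}_F^2-\tfrac2{d^2}\operatorname{rank}\Pi_\Gamma\to0
\end{equation}
in probability. As the moments are bounded, both limits also hold in $L^1$.

\emph{Step 3: the other functionals.}
The map $\Pi-\Pi_\Gamma$ is an orthogonal projector of rank at most $2sd$.
Summing over the rounds gives $\E\norm{\Pi W}_F^2=\frac2d\E\operatorname{rank}\Pi$.
By Pythagoras' theorem and the second limit in~\eqref{unif},
\[
\tfrac1d\E\norm{(\Pi-\Pi_\Gamma)W}_F^2=o(1).
\]
The same holds for $\tilde W$, by independence.
Since $W'-W_\Gamma=(\Pi-\Pi_\Gamma)(W-\tilde W)$, we get $\norm{W'-W_\Gamma}_F/\sqrt d\to0$ in probability.
The norms of $W$, $W'$ and $W_\Gamma$ are bounded in probability, so $\psi(W,W')-\psi(W,W_\Gamma)\to0$ in probability.
The first limit in~\eqref{unif} completes the proof.
\end{proof}

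\end{document}
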